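\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\newcommand{\SSI}{\operatorname{SSI}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\begin{center}
{\Large\sc A limit theorem for the Shapley-Shubik index\\[1mm] with subexponentially many chambers}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\sc Abstract}\end{center}
{\small
Neyman proved that the Shapley-Shubik index of a weighted game is close to the relative weights if these are small and the quota is not extreme. We prove a corresponding result for games in which a proposal needs the consent of $d$ weighted chambers. Suppose that all relative weights are at most $\Delta$, the largest relative quota stays away from $0$ and $1$, and $\Delta\ln(2d)\to0$. Then the $\Vert\cdot\Vert_1$-distance between the Shapley-Shubik index and the convex hull of the $d$ weight vectors tends to zero, and the index asymptotically minimizes the maximum excess. The number of players and the ratios between weights are unrestricted. Parametric examples show that the growth condition on $d$ cannot be weakened.
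}

\section{Introduction}

Suppose that five investors hold the common shares of a company in the proportions $(0.48,\allowbreak 0.48,\allowbreak 0,\allowbreak 0,\allowbreak 0.04)$ and the preferred shares in the proportions $(0,\allowbreak 0,\allowbreak 0.48,\allowbreak 0.48,\allowbreak 0.04)$. A merger needs a majority in each class. However one averages the two classes, the fifth investor owns $4\%$. Yet she can break a tie in either class, and the Shapley-Shubik index \cite{SS} of the game is $(\tfrac16,\tfrac16,\tfrac16,\tfrac16,\tfrac13)$. Does such a discrepancy disappear when all holdings are small?

For a single weighted game this question goes back to Penrose \cite{Penrose}; see also \cite{LM}. If the quota is not extreme, the answer is positive for the Shapley-Shubik index \cite{Neyman82} and for the nucleolus \cite{KNN}. Kurz \cite{Kurz} showed that it is negative for the Penrose-Banzhaf index. In his last example, tie breakers of negligible total weight obtain almost all the power.

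Many decision rules, including the one above, are not weighted. Bicameral legislatures and the Council of the European Union \cite{KN} are familiar cases. Every simple game can, however, be written as an intersection of weighted games, which we call \emph{chambers}. The least number of chambers needed is the \emph{dimension} of the game \cite{TZ}.

We determine how many chambers a limit result can tolerate. Let $\Delta$ be the largest relative weight in any of $d$ chambers, and keep the largest quota away from $0$ and $1$. If $\Delta\ln(2d)$ is small, then the Shapley-Shubik index is close to a convex combination of the weight vectors (Theorem~\ref{thm_main}). The chambers may overlap in any way. If $\Delta\ln(2d)$ is not small, then tie breakers like those of Kurz can defeat the Shapley-Shubik index as well (Proposition~\ref{prop_sharp}). This identifies the exact range of $d$, although our upper and lower bounds on the error have different exponents.

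To our knowledge the limit result is new even for $d=2$. The closest earlier work concerns the asymptotic value of games with infinitely many players. Weighted majority games have one \cite{Neyman88}, while two-house games need not. Neyman and Smorodinsky \cite{NS} proved existence for a class containing two-house games, assuming infinitely many atoms of sufficient variety. We treat the opposite regime, in which every player is small, and locate the index whether or not it converges. Our Corollary~\ref{cor_core}(b) is a voting counterpart of results that place the value of a large market in its core \cite{AS,Hart}. Quantitative results for a single threshold function with regular weights appear in \cite{BDSV}. Einy and Haimanko \cite{EH} study the different question of when a large simple game is itself nearly weighted.

Section~\ref{sec_prelim} fixes the notation. Section~\ref{sec_results} states and discusses the results. All proofs are in the appendix.

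\section{Preliminaries}\label{sec_prelim}

Let $N=\{1,\dots,n\}$. A \emph{simple game} is a monotone map $v\colon2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. A coalition $S$ \emph{wins} if $v(S)=1$. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ by $S+i$ and $S-i$, and put $x(S)=\sum_{i\in S}x_i$. A vector $x\in\mathbb R^n_{\ge0}$ is \emph{normalized} if $x(N)=1$.

Let the players arrive at independent times, uniformly distributed in $(0,1)$. The \emph{pivot} is the player whose arrival first creates a winning coalition. The Shapley-Shubik index $\SSI_i(v)$ is the probability that $i$ is the pivot, and $\SSI_A(v)=\sum_{i\in A}\SSI_i(v)$. The \emph{maximum excess} of a normalized vector $x$ is $e(x)=\max\{1-x(S):v(S)=1\}$. We call the set of its minimizers the \emph{least core}. If no player wins alone, it contains the nucleolus \cite{Schmeidler}.

In the weighted game $[q;w]$ a coalition $S$ wins iff $w(S)\ge q$. Throughout, $v_k=[q_k;w^k]$ for $1\le k\le d$ are chambers with normalized weights $w^k$ and quotas $q_k\in(0,1)$. A coalition wins in the \emph{intersection} $v_1\wedge\dots\wedge v_d$ iff it wins in every chamber. We set
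\[
\Delta=\max_{k,i}w^k_i,\qquad H=\operatorname{conv}\{w^1,\dots,w^d\},\qquad \dist(x,H)=\min_{w\in H}\Vert x-w\Vert_1 .
\]
The \emph{number of rankings} $r$ is the least number of linear orders of $N$ such that every $w^k$ is non-increasing along one of them. Clearly $r\le d$. The letter $C$ denotes positive absolute constants, not always the same.

\section{Approximation results}\label{sec_results}

We first recall the known result for one chamber.

\begin{theorem}[{Neyman \cite{Neyman82}}]\label{thm_neyman}
For every $\eps>0$ there are $\delta,K>0$ with the following property. If $w$ is normalized with largest entry $\Delta<\delta$ and $K\Delta<q<1-K\Delta$, then $\Vert\SSI([q;w])-w\Vert_1<\eps$.
\end{theorem}

The pivot of an intersection is the pivot of the last chamber to consent. Theorem~\ref{thm_neyman} does not control the pivot of a chamber conditional on its being last, and for large $d$ this event may be exponentially unlikely. Our main result is the following.

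\begin{theorem}\label{thm_main}
Let $v=v_1\wedge\dots\wedge v_d$, $q=\max_kq_k$, and $\bar q=\min\{q,1-q\}$. Then
\[
\dist(\SSI(v),H)\le C\left(\frac{\Delta\ln(2r)}{\bar q}\right)^{1/8}\le C\left(\frac{\Delta\ln(2d)}{\bar q}\right)^{1/8}.
\]
\end{theorem}
\begin{proof}See appendix.\end{proof}

In words, power is nearly an average of the weights in the chambers, with the same coefficients for all players. The coefficients are given by (\ref{eq_pi}) in the appendix. The proof does not use Theorem~\ref{thm_neyman}, which follows from the case $d=1$.

If all chambers rank the players alike, then $r=1$ and the bound does not depend on $d$. This happens, for instance, when all weights are non-decreasing functions of population size. Since $v$ and its dual $S\mapsto1-v(N\setminus S)$ have the same index, the theorem also holds for unions of chambers, with $q=\min_kq_k$.

\begin{corollary}\label{cor_core}
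In the setting of Theorem~\ref{thm_main} let $\eps=(\Delta\ln(2r)/\bar q)^{1/8}$.
\begin{itemize}
\item[(a)] Every $A\subseteq N$ satisfies $\min_kw^k(A)-C\eps\le\SSI_A(v)\le\max_kw^k(A)+C\eps$, where $k$ ranges only over the chambers with $q_k\ge q-2\eps$.
\item[(b)] Every normalized $x$ satisfies $e(\SSI(v))\le e(x)+C\eps$.
\end{itemize}
\end{corollary}
\begin{proof}See appendix.\end{proof}

So, for small $\eps$, the Shapley-Shubik index nearly solves the optimization problem that defines the least core.

The logarithm in Theorem~\ref{thm_main} is necessary. To see this we let many copies of the last example in \cite{Kurz} share their tie breakers.

\begin{proposition}\label{prop_sharp}
For every even $m\ge2$ and every $d\ge3$ there is an intersection $v$ of $d$ chambers with $\Delta\le1/m$ and a common quota, which can be chosen arbitrarily close to $\tfrac12$, such that
\[
\dist(\SSI(v),H)\ge\frac1{10}\min\left\{1,\sqrt{\frac{\ln d}{m}}\right\}.
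\]
\end{proposition}
\begin{proof}See appendix.\end{proof}

Consider the worst case over all intersections of $d=d(m)$ chambers with weights at most $1/m$ and quotas in $[\tfrac14,\tfrac34]$. By Theorem~\ref{thm_main} and Proposition~\ref{prop_sharp}, the distance tends to zero as $m\to\infty$ \emph{if and only if} $\ln d=o(m)$.

The decisions of the chambers can also be combined by an arbitrary simple game $F$ on $\{1,\dots,d\}$. For a bounded number of chambers the limit result persists.

\begin{corollary}\label{cor_boolean}
Let $v(S)=F(\{k:v_k(S)=1\})$ for a simple game $F$, and let all quotas lie in $[b,1-b]$, where $b>0$. Then $\dist(\SSI(v),H)\le C\,3^d\,(\Delta\ln(2d)/b)^{1/8}$.
\end{corollary}
\begin{proof}See appendix.\end{proof}

Here a logarithmic dependence on $d$ is impossible, even if $F$ merely counts the consenting chambers.

\begin{proposition}\label{prop_half}
There is a sequence of games $v$ with $\Delta\to0$ and $\dist(\SSI(v),H)\ge\tfrac14$ in which a coalition wins iff it wins in at least half of $d=O(\Delta^{-1/2}\ln(1/\Delta))$ chambers. All quotas lie in $[\tfrac14,\tfrac34]$, and only two different weight vectors occur.
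\end{proposition}
\begin{proof}See appendix.\end{proof}

Intersections are special because their margin is a minimum of linear functions. A joining player raises it by at most her weight in the currently tightest chamber, and a leaving player lowers it by at least that weight. The proof of Theorem~\ref{thm_main} plays these two inequalities against each other. We first average over small shifts of the quotas, with a separate unit of length in each chamber. Players whose weights exceed this unit are accounted for by a potential function. Finally we remove the averaging, using that the rate at which non-negligible players carry the margin across a level is almost monotone in the level.

We have not optimized the exponent. Proposition~\ref{prop_sharp} suggests:

\begin{conjecture}
Theorem~\ref{thm_main} remains true with exponent $\tfrac12$ in place of $\tfrac18$.
\end{conjecture}

\appendix
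\section*{Appendix}

We need six lemmas for Theorem~\ref{thm_main}. Let $\eps_0$ be a sufficiently small absolute constant, and fix $0<\eps\le\eps_0$ with
\begin{equation}\label{eq_eps}
\Delta\ln(2r)\le\eps^8\bar q .
\end{equation}
Put $\eta=\eps^3$, $Y=\eps^{-2}$, and $U=5/\eps$. Then $(Y+1)\Delta\le\bar q/8$.

\medskip\noindent\textit{Counting steps.}
A \emph{step} is a pair $(S,i)$ with $i\notin S$. For a function $f$ on steps, let $\langle f\rangle$ be the expected sum of $f$ over the $n$ steps of a random arrival order. For a function $G$ on coalitions put $\partial G(S,i)=G(S+i)-G(S)$. Then $\langle\partial G\rangle=G(N)-G(\emptyset)$ and $\SSI_A(v)=\langle\ind_A(i)\,\partial v\rangle$.

Let $P_t(S)=t^{|S|}(1-t)^{n-|S|}$ be the law of the coalition present at time $t$. Let $\mu$ be the measure $P_t(S)\,dt$ on \emph{states} $(t,S)\in(0,1)\times2^N$. At a given state we write
\[
\Sigma^+f_i=\frac1{1-t}\sum_{i\notin S}f_i,\qquad \Sigma^-f_i=\frac1t\sum_{i\in S}f_i .
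\]
A step $(S,i)$ occurs with probability $\int_0^1t^{|S|}(1-t)^{n-|S|-1}dt$, as in Owen's formula \cite{Owen}. Hence steps can be counted at either end:
\begin{equation}\label{eq_count}
\langle f\rangle=\int\Sigma^+f(S,i)\,d\mu=\int\Sigma^-f(S-i,i)\,d\mu .
\end{equation}
We will combine this with a union bound over the rankings. A related count underlies Kane's bound for the average sensitivity of an intersection of half-spaces \cite{Kane}.

\medskip\noindent\textit{Margins and coefficients.}
Let $\delta_k\in(0,\Delta]$ be the least number such that the players with $w_i^k\le\delta_k$ have total weight at least $\eps$ in chamber $k$. With $\omega^k=w^k/\delta_k$ and $W_k=\omega^k(N)=1/\delta_k$ we have
\begin{equation}\label{eq_quantile}
\sum_{i:\,\omega^k_i<1}\omega_i^k<\eps W_k\le\sum_{i:\,\omega^k_i\le1}\omega_i^k .
\end{equation}
Define
\[
g_k(S)=w^k(S)-q_k,\qquad g=\min_kg_k,\qquad h_k=g_k/\delta_k,\qquad h=\min_kh_k,
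\]
and let $K=K(S)$ be the least $k$ with $h_k(S)=h(S)$. Then
\begin{equation}\label{eq_concave}
0\le\partial h(S,i)\le\omega_i^{K(S)}\quad(i\notin S),\qquad \partial h(S-i,i)\ge\omega_i^{K(S)}\quad(i\in S).
\end{equation}
For $-1\le y\le Y$ the function $v^y=\ind\{h\ge y\}$ is a simple game, and $v^0=v$. We use two sets of states,
\[
\cL=\{0\le h(S)<Y\}\ \subseteq\ \cN=\{|g(S)|\le(Y+1)\Delta\}.
\]
Membership depends only on $S$. The vector that approximates $\SSI(v)$ is
\begin{equation}\label{eq_pi}
\bar w=\sum_k\pi_kw^k,\qquad\text{where}\quad\pi_k=\frac{W_k}{Y}\,\mu(\cL\cap\{K=k\}).
\end{equation}
Thus $Y\bar w(A)=\int_\cL\omega^K(A)\,d\mu$. Put $p=\sum_k\pi_k=\bar w(N)$. Showing that $p$ is close to $1$ is part of the proof.

\medskip\noindent\textit{Sampling errors.}
Fix $A\subseteq N$. Let $\mathcal B$ consist of the initial segments of the $r$ rankings, including $\emptyset$, and of their intersections with $A$. At each state put
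\[
M=\max_{B\in\mathcal B}\big(|\Sigma^+\ind_B-\Sigma^-\ind_B|-\eta|B|\big)\ge0 .
\]
Call $f\in\mathbb R^n$ \emph{admissible} if $f_i=\chi(w_i^k)$ or $f_i=\ind_A(i)\chi(w_i^k)$ for some $k$ and some non-decreasing $\chi\ge0$. Its level sets $\{i:f_i>s\}$ with $s\ge0$ belong to $\mathcal B$. Moreover, $\sum_if_i=t\Sigma^-f+(1-t)\Sigma^+f$. Integrating over $s$ shows that, for admissible $f$,
\begin{equation}\label{eq_sample}
\text{any two of }\ \Sigma^+f,\ \ \Sigma^-f,\ \ \sum_if_i\ \text{ differ by at most }\ \eta\sum_if_i+M\max_if_i .
\end{equation}
This holds for all admissible $f$ at once, so $f$ may depend on the state.

\begin{lemma}\label{lem_error}
We have $\int_\cN M\,d\mu\le C\eps^2$.
\end{lemma}
\begin{proof}
Put $X=t(1-t)M=\max_B\big(\big||B\cap S|-t|B|\big|-\eta t(1-t)|B|\big)$. Under $P_t$ the variables $\xi_i=\ind_S(i)-t$ are independent, and $E_te^{\pm\eta\xi_i}\le e^{\eta^2t(1-t)}$. So $\exp\big(\pm\eta\sum_{i\in B}\xi_i-\eta^2t(1-t)|B|\big)$ is a non-negative supermartingale along each of the $2r$ chains that form $\mathcal B$. The maximal inequality gives, for $x\ge0$,
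\begin{equation}\label{eq_tail}
P_t(X\ge x)\le4re^{-\eta x},\qquad\text{hence}\qquad E_t\big[X^2\ind\{X\ge x\}\big]\le Cr\eta^{-2}e^{-\eta x/2}.
\end{equation}
Applying (\ref{eq_sample}) to $w^k$ yields
\begin{equation}\label{eq_lln}
|g(S)-(t-q)|\le\max_k|w^k(S)-t|\le\eta t(1-t)+\Delta X .
\end{equation}

Let $M_0=\eps^4/\Delta$ and $x_t=M_0(\bar q+|t-q|)/6$. We claim that $X\ge x_t$ on $\cN\cap\{M>M_0\}$. If $|t-q|\le\bar q/2$, this follows from $t(1-t)\ge\bar q/4$. Otherwise $t(1-t)\le\bar q+|t-q|\le3|t-q|$ and $|g(S)|\le|t-q|/4$. Then (\ref{eq_lln}) gives $\Delta X\ge|t-q|/2\ge\Delta x_t$.

Next we show that
\[
P_t(\cN)\le2r\,a(t),\qquad\text{where}\quad a(t)=\min\Big\{\frac tq,\frac{1-t}{1-q}\Big\}.
\]
On $\cN$, a chamber with quota $q$ has $w^k(S)\ge q/2$. By Markov's inequality this has probability at most $2t/q$. Also, some chamber has $w^k(N\setminus S)\ge(1-q)/2$. Since $w^k$ is a convex combination of uniform distributions on initial segments, some non-empty initial segment $B$ has $|B\setminus S|/|B|\ge(1-q)/2$. Along one ranking these averages form a reverse martingale with mean $1-t$. So this has probability at most $2(1-t)/(1-q)$ for each ranking.

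By (\ref{eq_eps}), $\eta x_t/4\ge\ln(2r)/(24\eps)+|t-q|/\bar q$. The Cauchy-Schwarz inequality and (\ref{eq_tail}) now give
\[
\int_{\cN\cap\{M>M_0\}}M\,d\mu\le\frac{Cr}{\eta}\,(2r)^{-1/(24\eps)}\int_0^1\frac{\sqrt{a(t)}}{t(1-t)}\,e^{-|t-q|/\bar q}\,dt .
\]
The last integral is at most $C$. Indeed, by symmetry let $q\le\frac12$. The integrand is then at most $2(tq)^{-1/2}$ on $(0,q]$, at most $4q^{-1}e^{-(t-q)/q}$ on $[q,\frac34]$, and at most $2(1-t)^{-1/2}$ on $[\frac34,1)$. For small $\eps_0$ we conclude that
\[
I:=\int_\cN M\,d\mu\le M_0\,\mu(\cN)+\eps^2 .
\]

Along any arrival order, $g$ is non-decreasing with increments at most $\Delta$. So the steps ending in $\cN$ raise $g$ by at most $(2Y+3)\Delta$ in total. If $g(S)=g_k(S)$, then $\Sigma^-\partial g(S-i,i)\ge\Sigma^-w_i^k\ge1-\eta-\Delta M$. By (\ref{eq_count}),
\[
(1-\eta)\mu(\cN)\le(2Y+3)\Delta+\Delta I .
\]
The last two displays give $\mu(\cN)\le CY\Delta$ and $I\le C\eps^2$.
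\end{proof}

Since $\eta Y=\eps$, Lemma~\ref{lem_error} implies
\begin{equation}\label{eq_E}
\cE:=\int_\cL(\eta W_K+M)\,d\mu\le\eps p+C\eps^2 .
\end{equation}
We next show that (\ref{eq_concave}) is nearly tight on $\cL$ after truncation. With $\rho(s)=\min\{s,1\}$ put
\[
\cD^+=\int_\cL\Sigma^+\big(\rho(\omega_i^K)-\rho(\partial h(S,i))\big)\,d\mu,\qquad
\cD^-=\int_\cL\Sigma^-\big(\rho(\partial h(S-i,i))-\rho(\omega_i^K)\big)\,d\mu .
\]
All summands are non-negative by (\ref{eq_concave}).

\begin{lemma}\label{lem_defect}
We have $\cD^++\cD^-\le1+\cE$.
\end{lemma}
\begin{proof}
By (\ref{eq_count}), the sum equals $\int_\cL(\Sigma^+-\Sigma^-)\rho(\omega_i^K)\,d\mu+\langle\rho(\partial h)\,\partial\ind_\cL\rangle$. The integral is at most $\cE$ by (\ref{eq_sample}). The other term is at most $1$, because an arrival order enters $\cL$ at most once.
\end{proof}

The following lemma supplies the potential function for one chamber. We omit the index $k$ and put $\nu_A(z)=|\{i\in A:\omega_i>z\}|$ and $\nu=\nu_N$.

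\begin{lemma}\label{lem_potential}
There is a function $u\colon[0,\infty)\to[0,U]$ that vanishes for $z<1$ and for $z\ge\max_i\omega_i$, is non-increasing on $[1,\infty)$, and satisfies
\begin{align}
\sum_i\big(u(z)-u(z+\omega_i)\big)&=\nu(z)u(z)+\nu_A(z)\qquad(z\ge1),\label{eq_u}\\
\int_0^1\Big(\nu_A(z)+\sum_iu(z+\omega_i)\Big)dz&=\omega(A).\label{eq_mass}
\end{align}
\end{lemma}
\begin{proof}
Set $u=0$ where required. For $z\ge1$, equation (\ref{eq_u}) is equivalent to
\[
u(z)=\frac{\nu_A(z)+\sum_{i:\,\omega_i>0}u(z+\omega_i)}{|\{i:0<\omega_i\le z\}|},
\]
and the denominator is positive by (\ref{eq_quantile}). This defines $u$ by downward recursion, in steps of the smallest positive weight. Inductively, the numerator is non-negative and non-increasing, while the denominator is non-decreasing. So $u\ge0$ is non-increasing on $[1,\infty)$.

Integrating (\ref{eq_u}) over $[1,\infty)$ gives
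\[
\sum_i\int_{\max\{1,\omega_i\}}^{1+\omega_i}u(z)\,dz=\int_1^\infty\nu_A(z)\,dz .
\]
This is (\ref{eq_mass}), since $u=0$ on $[0,1)$ and $\int_0^\infty\nu_A=\omega(A)$.

It remains to bound $u$. The last display and monotonicity give $\sum_i\rho(\omega_i)u(1+\omega_i)\le W$. Hence $u(2)\le1/\eps$ by (\ref{eq_quantile}). For $z\ge1$ we also obtain from (\ref{eq_u}) that
\[
\sum_{i:\,\omega_i\le1}\big(u(z)-u(z+\omega_i)\big)\le\nu_A(z)+\sum_{i:\,\omega_i>z}u(z+\omega_i)\le2W .
\]
For $\ell(z)=(7-2z)/\eps$ in place of $u$, the sum on the left is at least $2W$. So $(u-\ell)(z)$ is at most the average of $(u-\ell)(z+\omega_i)$ over the players with $0<\omega_i\le1$. As $u\le\ell$ on $[2,3]$, downward induction gives $u(1)\le\ell(1)=U$.
\end{proof}

Write $u_k$ for the function of chamber $k$. For $0\le z<1$, the vector with entries $u_k(z+\omega_i^k)$ is the difference of the admissible vectors with entries
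\[
U\,\ind\{z+\omega^k_i\ge1\}\qquad\text{and}\qquad\big(U-u_k(z+\omega^k_i)\big)\ind\{z+\omega^k_i\ge1\}.
\]
Since $\int_0^1|\{i:z+\omega_i^k\ge1\}|\,dz\le W_k$, relations (\ref{eq_sample}) and (\ref{eq_mass}) imply, at every state and for both choices of signs,
\begin{equation}\label{eq_boundary}
\left|\int_0^1\Big(\Sigma^\mp\ind\{i\in A,\ \omega_i^k>z\}+\Sigma^\pm u_k(z+\omega_i^k)\Big)dz-\omega^k(A)\right|\le3U(\eta W_k+M).
\end{equation}

The next two lemmas use the standard comparison principle that a maximum of subsolutions is a subsolution and a minimum of supersolutions is a supersolution. This is why no error is summed over the chambers.

\begin{lemma}\label{lem_lower}
We have $p\le2$ and $\displaystyle\frac1Y\int_0^Y\SSI_A(v^y)\,dy\ge\bar w(A)-C\eps$.
\end{lemma}
\begin{proof}
Fix $y\in[-1,Y]$. Define
\[
\Theta(S)=\max_ku_k(h_k(S)-y)\quad\text{if }h(S)\ge y+1,
\]
and $\Theta(S)=0$ otherwise. Then $\Theta(\emptyset)=0$. Also $\Theta(N)=0$, because $h_k(N)-y\ge\Delta/\delta_k\ge\max_i\omega_i^k$ for all $k$.

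At states with $h(S)\ge y$ put $c_A=\Sigma^-\ind\{i\in A,\ h(S-i)<y\}$ and $c=c_N$. By (\ref{eq_count}), $\int_{h\ge y}c_A\,d\mu=\SSI_A(v^y)$ and $\int_{h\ge y}c\,d\mu=1$. In the identity $\langle\partial\Theta\rangle=0$, count the pivotal step of $v^y$ at its upper end and all later steps at their lower ends. Adding the integral of $c_A$ gives
\begin{equation}\label{eq_up}
\SSI_A(v^y)=\int_{h\ge y}\big(\Sigma^+\partial\Theta(S,i)+c\,\Theta(S)+c_A\big)\,d\mu .
\end{equation}

We claim that the integrand is at least $-CU(\eta c+M\ind_\cN)$ if $h(S)\ge y+1$. It is non-negative if $\Theta(S)=0$. Otherwise let $k$ attain the maximum, put $z=h_k(S)-y\ge1$, and omit the index $k$. From $u(z)>0$ we get $z<\Delta/\delta_k$, so the state lies in $\cN$. We have $\Theta(S+i)\ge u(z+\omega_i)$, and the vector with entries $u(z)-u(z+\omega_i)$ is admissible. By (\ref{eq_sample}) and (\ref{eq_u}),
\[
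\Sigma^+\partial\Theta(S,i)\ge-(1+\eta)\big(\nu(z)u(z)+\nu_A(z)\big)-UM .
\]
Every $i\in S$ with $\omega_i>z$ has $h(S-i)<y$. Therefore
\[
c\ge(1-\eta)\nu(z)-M,\qquad c_A\ge(1-\eta)\nu_A(z)-M .
\]
So the integrand is at least $-2\eta(U+1)\nu(z)-(2U+1)M$. The claim follows from $\nu(z)\le2(c+M)$.

The claim, Lemma~\ref{lem_error}, and (\ref{eq_up}) give
\begin{equation}\label{eq_up2}
\SSI_A(v^y)\ge\int_{y\le h<y+1}\big(c_A+\Sigma^+\Theta(S+i)\big)\,d\mu-C\eps .
\end{equation}
At a state of this integral put $z=h(S)-y\in[0,1)$. Then $c_A\ge\Sigma^-\ind\{i\in A,\ \omega_i^K>z\}$ and
\[
\Theta(S+i)\ge u_K(z+\omega_i^K)-U\,\ind\{z+\partial h(S,i)<1\le z+\omega_i^K\}.
\]
The integral of the last indicator over $z\in[0,1)$ is $\rho(\omega_i^K)-\rho(\partial h(S,i))$.

Integrate (\ref{eq_up2}) over $y\in[-1,Y]$. Its integrand is non-negative, so we may discard the states outside $\cL$. For each state in $\cL$, the number $z$ runs through all of $[0,1)$. By (\ref{eq_boundary}),
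\[
\int_{-1}^Y\SSI_A(v^y)\,dy\ge Y\bar w(A)-3U\cE-U\cD^+-C\eps Y .
\]
The interval $[-1,0]$ contributes at most $1$. Using (\ref{eq_E}) and Lemma~\ref{lem_defect}, we obtain
\[
\frac1Y\int_0^Y\SSI_A(v^y)\,dy\ge\bar w(A)-C\eps(1+p).
\]
The number $p$ does not depend on $A$. The case $A=N$ gives $p\le2$, and the assertion follows.
\end{proof}

From now on we have $\cE\le C\eps$ and $\cD^++\cD^-\le2$.

\begin{lemma}\label{lem_upper}
We have $p\ge1-C\eps$.
\end{lemma}
\begin{proof}
Take $A=N$. Fix $y\in[1,Y]$ different from the finitely many values $h_k(S)$. Define
\[
\Theta(S)=\min\{u_k(y-h_k(S)):h_k(S)\le y-1\}\quad\text{if }h(S)\le y-1,
\]
and $\Theta(S)=0$ otherwise. Then $\Theta(N)=0$. Moreover, $\Theta(S)=0$ whenever $g(S)\le-\Delta$, in particular for $S=\emptyset$.

At states with $h(S)<y$ put $c=\Sigma^+\ind\{h(S+i)\ge y\}$. Then $\int_{h<y}c\,d\mu=1$, and the choice of $y$ ensures that
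\begin{equation}\label{eq_c}
c\le\Sigma^+\ind\{\omega_i^k>y-h_k(S)\}\qquad\text{for every }k.
\end{equation}
In $\langle\partial\Theta\rangle=0$, now count the pivotal step at its lower end and all earlier steps at their upper ends. This gives
\begin{equation}\label{eq_down}
1=\int_{h<y}\Big(\Sigma^-\big(\Theta(S-i)-\Theta(S)\big)+c\,(\Theta(S)+1)\Big)d\mu .
\end{equation}

We claim that the integrand is at most $CU(\eta c+M\ind_\cN)$ if $h(S)\le y-1$. It vanishes if $g(S)\le-\Delta$. Otherwise the state lies in $\cN$. Let $k$ attain the minimum, put $z=y-h_k(S)\ge1$, and omit the index $k$. As $\Theta(S-i)\le u(z+\omega_i)$, relations (\ref{eq_sample}) and (\ref{eq_u}) give
\[
\Sigma^-\big(\Theta(S-i)-\Theta(S)\big)\le-(1-\eta)\nu(z)(\Theta(S)+1)+UM .
\]
By (\ref{eq_c}) we have $c\le(1+\eta)\nu(z)+M$, so that $(1-\eta)\nu(z)\ge(1-2\eta)c-M$. This proves the claim.

The claim, Lemma~\ref{lem_error}, and (\ref{eq_down}) give
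\begin{equation}\label{eq_down2}
1\le\int_{y-1<h<y}\big(c+\Sigma^-\Theta(S-i)\big)\,d\mu+C\eps .
\end{equation}
All states of this integral lie in $\cL$. With $z=y-h(S)\in(0,1)$ we have $c\le\Sigma^+\ind\{\omega_i^K>z\}$ and
\[
\Theta(S-i)\le u_K(z+\omega_i^K)+U\,\ind\{z+\omega_i^K<1\le z+\partial h(S-i,i)\}.
\]
Insert these bounds in (\ref{eq_down2}) and integrate over $y\in[1,Y]$. They are non-negative, so we may extend the range of $z$ to $(0,1)$ at every state of $\cL$. By (\ref{eq_boundary}),
\[
Y-1\le Yp+3U\cE+U\cD^-+C\eps Y .
\]
Dividing by $Y$ completes the proof.
\end{proof}

The last lemma removes the averaging over $y$.

\begin{lemma}\label{lem_level}
We have $\displaystyle\frac1Y\int_0^Y\SSI_A(v^y)\,dy\le\SSI_A(v)+C\eps$.
\end{lemma}
\begin{proof}
Let $f(S,i)=\ind\{i\in A,\ \partial h(S,i)\ge1\}$ and $y\in[0,Y]$. Since $v-v^y=\ind\{0\le h<y\}$, relations (\ref{eq_count}), (\ref{eq_concave}), and (\ref{eq_sample}) give
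\begin{align*}
\langle f\,\partial v^y\rangle-\langle f\,\partial v\rangle
&=\int_{0\le h<y}\big(\Sigma^+f(S,i)-\Sigma^-f(S-i,i)\big)\,d\mu\\
&\le\int_{0\le h<y}(\Sigma^+-\Sigma^-)\ind\{i\in A,\ \omega_i^K\ge1\}\,d\mu\ \le\ \cE .
\end{align*}
Consequently,
\[
\SSI_A(v^y)\le\SSI_A(v)+\cE+\langle\ind\{\partial h<1\}\,\partial v^y\rangle .
\]
We integrate the last term over $y\in[0,Y]$. A step contributes at most $\sigma(\partial h)$, where $\sigma(s)=s\,\ind\{s<1\}$. It contributes only if it ends in $\cL$ or is the pivotal step of $v^Y$. So the integral is at most $1+\int_\cL\Sigma^-\sigma(\partial h(S-i,i))\,d\mu$. By (\ref{eq_concave}),
\[
\sigma(\partial h(S-i,i))\le\sigma(\omega_i^K)+\rho(\partial h(S-i,i))-\rho(\omega_i^K).
\]
As $\sigma(s)=\rho(s)-\ind\{s\ge1\}$, relations (\ref{eq_sample}) and (\ref{eq_quantile}) give $\Sigma^-\sigma(\omega_i^K)\le\eps W_K+2(\eta W_K+M)$. The integral is therefore at most $1+\eps Yp+2\cE+\cD^-\le C\eps Y$.
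\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Lemmas~\ref{lem_lower} and~\ref{lem_level} give $\SSI_A(v)\ge\bar w(A)-C\eps$ for every $A$, and $\bar w$ does not depend on $A$. Take $A=\{i:\SSI_i(v)<\bar w_i\}$. With Lemma~\ref{lem_upper} we get
\begin{equation}\label{eq_final}
\Vert\SSI(v)-\bar w\Vert_1=2\big(\bar w(A)-\SSI_A(v)\big)+1-p\le C\eps
\end{equation}
for every $\eps\le\eps_0$ that satisfies (\ref{eq_eps}). In particular $|p-1|\le C\eps$, so $\bar w/p\in H$ is within $C\eps$ of $\SSI(v)$. Choose $\eps=(\Delta\ln(2r)/\bar q)^{1/8}$. If this number exceeds $\eps_0$, the theorem follows from $\dist(\SSI(v),H)\le2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_core}]
We may assume $\eps\le\eps_0$. By (\ref{eq_tail}) and (\ref{eq_lln}), for each $t\in(0,1)$,
\begin{equation}\label{eq_uniform}
P_t\Big(\max_k|w^k(S)-t|\ge\eps\Big)\le4re^{-\eps^4/(2\Delta)}\le\eps .
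\end{equation}
Let $v'$ be the intersection of the chambers with $q_k\ge q-2\eps$. If some chamber has been omitted, then $q>2\eps$, and we apply (\ref{eq_uniform}) with $t=q-\eps$. With probability at least $1-\eps$, all omitted chambers have consented by that time, while a chamber with quota $q$ has not. In that case $v$ and $v'$ have the same pivot. Hence $\Vert\SSI(v)-\SSI(v')\Vert_1\le2\eps$, and (a) follows from Theorem~\ref{thm_main} for $v'$.

By (a), every winning coalition $S$ has $\SSI_S(v)\ge q-C\eps$. For (b) it suffices to find a winning coalition with $x(S)\le q+C\eps$. If $q+\eps\ge1$, take $N$. Otherwise the coalition present at time $q+\eps$ wins with probability at least $1-\eps$, and the expected value of $x(S)$ is $q+\eps$. So some winning coalition has $x(S)\le(q+\eps)/(1-\eps)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_sharp}]
Choose $\tau\in(\frac12,1)$ such that a binomial variable $Z$ with parameters $m$ and $\tau$ satisfies $P(Z\le m/2)=\frac1{2d}$. Take $d$ disjoint blocks of $m$ large players, and $s$ further small players. Let $0<\gamma<\frac1{m+1}$. In chamber $k$, each member of block $k$ has weight $(1-\gamma)/m$, each small player has weight $\gamma/s$, and all others have weight $0$. The quota is $(1-\gamma)/2+\gamma\tau$.

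Chamber $k$ consents iff more than half of block $k$ is present, or exactly half of it together with at least $\tau s$ small players. So the pivot is small iff the least number of members present in any block is exactly $m/2$ when the $\lceil\tau s\rceil$-th small player arrives. This arrival time is independent of the blocks and tends to $\tau$ in probability as $s\to\infty$. The total power of the small players therefore has a limit of at least
\[
d\cdot P(Z=m/2)\Big(1-\frac1{2d}\Big)^{d-1}\ge\frac{P(Z=m/2)}{4P(Z\le m/2)}\ge\frac{2\tau-1}4 .
\]
The last step uses $P(Z=j-1)\le\frac{1-\tau}\tau P(Z=j)$ for $j\le m/2$. Every vector in $H$ gives the small players a total of $\gamma$. Two normalized vectors that differ by $a$ on some coalition have distance at least $2a$. Thus $\dist(\SSI(v),H)\ge(2\tau-1)/4$ for all small $\gamma$ and large $s$.

To bound $\tau$, compare with $m$ fair coins. The Cauchy-Schwarz inequality, applied to the likelihood ratio, gives
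\[
\frac14\le P(Z\le m/2)\,\big(4\tau(1-\tau)\big)^{-m}.
\]
Hence $(2\tau-1)^2\ge1-(2/d)^{1/m}\ge\frac16\min\{1,\frac{\ln d}m\}$, since $\ln(d/2)\ge\frac13\ln d$ for $d\ge3$. Finally, $4\sqrt6<10$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_boolean}]
Let $\eps=(\Delta\ln(2d)/b)^{1/8}$, which we may assume to be at most $\eps_0$. By M\"obius inversion, $F(R)=\sum_{\emptyset\ne T\subseteq R}\alpha_T$ with $\sum_T|\alpha_T|\le3^d$. Thus $v=\sum_T\alpha_T\bigwedge_{k\in T}v_k$.

Apply (\ref{eq_final}) to each of these intersections with the same $\eps$, so that $h_k$ and $W_k$ do not depend on $T$. Denote the coefficients (\ref{eq_pi}) by $\pi_k^T$. By linearity of the Shapley value, $\SSI(v)$ is within $C3^d\eps$ of $\sum_k\lambda_kw^k$, where $\lambda_k=\sum_{T\ni k}\alpha_T\pi_k^T$.

Let $R_k(S)$ be the set of all $l$ for which $(h_l(S),l)$ is lexicographically larger than $(h_k(S),k)$. In the intersection over $T\ni k$, we have $K(S)=k$ iff $T\subseteq R_k(S)+k$. Therefore
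\[
\lambda_k=\frac{W_k}Y\int_{0\le h_k<Y}\big(F(R_k(S)+k)-F(R_k(S))\big)\,d\mu\ge0 .
\]
Also $|\sum_k\lambda_k-1|\le C3^d\eps$. If this bound is less than $1$, normalizing $\lambda$ proves the corollary. Otherwise the assertion is trivial.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_half}]
Let $m$ be large and even, and let $J=\lceil\sqrt m\ln m\rceil$. Take $m$ large players and two groups $O_1,O_2$ of $s\ge2m$ players each. The vector $w^1$ gives $\frac1{2m}$ to each large player and $\frac1{2s}$ to each member of $O_1$. The vector $w^2$ is uniform on $O_2$. So $\Delta=\frac1{2m}$. The $4J+2$ chambers are
\[
\Big[\frac12+\frac j{4m};w^1\Big]\quad\text{and}\quad\Big[\frac12+\frac{2j-1}{4m};w^2\Big],\qquad j=-J,\dots,J .
\]

First let $s\to\infty$ with $m$ fixed. The fraction of each group present at time $t$ tends uniformly to $t$. In the limit, $O_1$ can tip a chamber only at even multiples of $\frac1{4m}$, and $O_2$ only at odd multiples. Almost surely no large player arrives at such a time. Hence the total powers of the three types converge to their pivot probabilities in the limiting process.

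Let $x_t$ be the number of large players present at time $t$. Since $\sup_t|x_t-mt|/\sqrt m$ is bounded in probability, we have $\sup_t|x_t-mt|\le J/8$ with probability tending to $1$ as $m\to\infty$. On this event, for $|t-\frac12|\le\frac J{8m}$, the number of consenting chambers is
\[
\lfloor2x_t+2mt-2m\rfloor+\lfloor2mt-m+\tfrac12\rfloor+2J+2=2x_t+\lfloor4mt\rfloor-3m+2J+2 .
\]
So the coalition wins iff $2x_t+\lfloor4mt\rfloor\ge3m-1$, and this first happens inside the stated time interval.

The group $O_1$ raises $2x_t+\lfloor4mt\rfloor$ by one, and always to an even value. Since $3m-1$ is odd, it does not supply the pivot. The winning condition is also equivalent to $2x_t+4mt\ge3m-1$. This is the limit of weighted games with $m$ players of weight $2$ and $s$ players of weight $4m/s$. By Theorem~\ref{thm_neyman}, the power of the large players tends to $\frac13$ as $m\to\infty$, while that of $O_1$ tends to $0$. Every vector in $H$ gives these two sets the same total. Thus $\dist(\SSI(v),H)\ge\frac14$ once $m$ and then $s$ are large enough.
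\end{proof}

\end{document}
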